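# An Optimal Control Formulation of the Nonlinear Feedback Particle Filter on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback particle filter (FPF) steers unweighted particles so that their distribution equals the posterior of a filtering problem. Many control laws achieve this. Taghvaei and Mehta selected one by solving an optimal transport problem at each time step, and asked how this choice relates to an optimal control problem with an integral cost. The question is answered here in the mean-field setting, for smooth nonlinear models on the torus over a finite horizon. Only the velocity of the particle is controlled, and the cost is an estimation loss plus $\varepsilon^2/2$ times the control energy. The loss belongs to a regular class that contains the logarithmic, mean-square and Wasserstein losses. As $\varepsilon\to0$, particles that are optimal up to $o(\varepsilon^2)$ converge to a single exact FPF. Its gain solves the usual Poisson equation, whatever the loss. Its drift is the optimal transport drift plus an explicit term that preserves the posterior. This term vanishes for the Wasserstein loss. In dimension two or more, no regular loss that comes from a scoring rule makes it vanish for all priors and sensors. The sharp asymptotic trade-off between loss and energy is also obtained.

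## I. INTRODUCTION

In nonlinear filtering, a diffusion $X_t$ is observed through a noisy process $Z_t$, and one seeks the posterior density $p_t$ of $X_t$ given the observations so far. The feedback particle filter (FPF) [1] represents $p_t$ by the conditional distribution $\mu_t$ of a controlled particle $S_t$. The control is a gain times the innovation, plus a drift. It is called exact when $\mu_t=p_t$ at all times.

Exactness fixes only the time marginals of the particle, so it leaves infinitely many control laws. For linear Gaussian models, Taghvaei and Mehta [2] singled one out by composing the optimal transport maps between successive posteriors. The nonlinear form of their law, in which both gain and drift are gradients, is given in [3]. This time stepping procedure optimizes one step at a time, and it takes the posterior as an input. The conclusion of [2] asks for its relation to an optimal control problem with an integral cost, and for a nonlinear theory.

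One obstacle is that $p_t$ is as rough in time as a Brownian motion, so it cannot be followed exactly with finite energy. Exactness is therefore not imposed in this paper. The particle receives a velocity $U_t$, which may depend on the past in any way, and the cost is

$$
J_\varepsilon(U)=\mathsf E\int_0^T\Big[D(p_t,\mu_t)+\frac{\varepsilon^2}{2}|U_t|^2\Big]dt . \tag{1}
$$

Here $D$ is a loss. If $D$ is the relative entropy, the first term can be replaced by $-\log\mu_t(X_t)$. The problem then mentions neither Bayes' rule nor a gain.

The contributions concern the limit $\varepsilon\to0$, for smooth models on the torus and losses that are regular in the sense of Section III.

1. **The FPF is derived from (1).** Particles whose cost is within $o(\varepsilon^2)$ of the infimum converge to one exact filter. Its gain is the FPF gain. Every other exact drift for this gain carries an explicit price of order $\varepsilon^2$ (Theorem 2).
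2. **The status of time stepping is determined.** The optimal transport law is the limit for the Wasserstein loss. In dimension $d\ge2$, it is the limit for all models only if the Hessian of the loss is proportional to the Wasserstein metric. No regular scoring loss has this property (Theorem 3).
3. **Accuracy has a sharp energy cost.** The least loss attainable with energy $M$ is asymptotic to $\Gamma^2/(8M)$, with $\Gamma$ explicit (Theorem 1).

The original linear Gaussian setting on $\mathbb R^d$ is treated separately, for the Wasserstein loss (Proposition 2). No result is claimed for finitely many particles.

Two lines of earlier work are close to this one. The first consists of variational formulations of filtering. The FPF was obtained from one-step relative entropy problems in [1], [4], and by matching evolution equations in [5]. Integral costs appear in [6], for the smoothing distribution, and in duality theory, which yields the linear FPF [7] and the nonlinear filter equations [8]. To my knowledge, none of these obtains the nonlinear particle dynamics as the limit of the minimizers of an integral cost.

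The second is optimal tracking. The cost (1) with the Wasserstein loss was studied for deterministic targets in [9], [10], with explicit solutions on the line and for static targets. Tracking of a finite-dimensional random target is well understood in finance. The hyperbolic kernels used below are operator versions of those in [11], and the operator $\Lambda_p$ plays the role of the matrix square root in [12]. The additional drift found here is an area effect, similar to the one in [13]. It acts through the holonomy of optimal transport, for which see [14], [15]. The optimality system of (1) is of mean-field game type with common noise [16], but no existence theory for it is needed.

Section II describes the exact filters, and Section III the losses. Section IV states the results, and Section V gives an example. All proofs are in the Appendix.

**Notation:** The torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ carries the normalized Lebesgue measure. The bracket $\langle\mu,f\rangle$ is the integral of $f$ against a measure or function $\mu$. The space $\mathcal V$ consists of smooth functions modulo constants, and $\mathcal V_0$ of smooth functions with zero integral. The $L^2$-Sobolev norm of order $k$ is $|\cdot|_k$; on $\mathcal V$ it is applied to the zero-mean representative. The letter $p$ always denotes a smooth positive probability density. For a process $U$, $\|U\|^2=\mathsf E\int_0^T|U_t|^2dt$. Stochastic integrals are Itô integrals.

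## II. EXACT FILTERS AND THEIR NON-UNIQUENESS

**Nonlinear filtering:** The model on $[0,T]$ is

$$
dX_t=a(X_t)\,dt+\sigma\,dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t,\qquad X_0\sim p_0, \tag{2}
$$

where $X_t\in\mathbb T$ and $Z_t\in\mathbb R^m$. The functions $a,h,p_0$ are smooth, $p_0>0$, and $\sigma$ is a constant matrix, possibly singular. The standard Wiener processes $B,W$ and the state $X_0$ are independent.

Let $\mathcal L$ be the generator of $X$ and $\mathcal Z_t$ the augmented observation filtration. The innovation $I_t=Z_t-\int_0^t\langle p_s,h\rangle ds$ is a Wiener process, and the posterior solves [17]

$$
dp_t=\mathcal L^*p_t\,dt+\sum_{j=1}^m p_t\big(h_j-\langle p_t,h_j\rangle\big)\,dI^j_t. \tag{3}
$$

**Poisson equations:** For any smooth function $\rho$, put $A_\rho f=-\nabla\cdot(\rho\nabla f)$. The operator $A_p$ maps $\mathcal V$ bijectively onto $\mathcal V_0$. Let $\Pi_p$ be the orthogonal projection in $L^2(p)$ onto vector fields $\chi$ with $\nabla\cdot(p\chi)=0$. A smooth field is annihilated by $\Pi_p$ exactly when it is a gradient.

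Fix $\kappa\in\{0,1\}$. The choice $\kappa=0$ gives a noise-free particle, as in [2]. The choice $\kappa=1$ gives a particle that carries a copy of the signal model, as in [1], [3]. Define $\phi_j,\psi\in\mathcal V$, as functions of $p$, by

$$
A_p\phi_j=p\big(h_j-\langle p,h_j\rangle\big), \tag{4}
$$

$$
\langle A_p\psi,z\rangle=\Big\langle p,\ (1-\kappa)\mathcal Lz-\tfrac12\sum_j\nabla^2z(\nabla\phi_j,\nabla\phi_j)\Big\rangle\quad\text{for all }z\in\mathcal V. \tag{5}
$$

**Feedback particle filters:** Let $S_0\sim p_0$ and a Wiener process $\tilde B$ be independent of each other and of $(X,W)$. A *gauge* is a $\mathcal Z_t$-progressive smooth vector field $\chi_t$ such that $\nabla\cdot(p_t\chi_t)=0$ and each $\sup_t|\chi_t|_k$ has all moments. Let $S^\chi$ be the solution of

$$
dS_t=\kappa\big(a(S_t)dt+\sigma d\tilde B_t\big)+\sum_j\nabla\phi_{j,t}(S_t)\,dI^j_t+(\nabla\psi_t+\chi_t)(S_t)\,dt. \tag{6}
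$$

Here and below, a time subscript on a function of $p$ means evaluation at $p=p_t$. By Lemma 1, the coefficients have almost surely finite Lipschitz constants on $[0,T]$, so the solution exists and is unique. Every $S^\chi$ is exact; this will also follow from Theorem 2.

*Remark 1 (Non-uniqueness):* The gauge generalizes the skew-symmetric matrix in [2]. The original FPF has $\kappa=1$ and $\chi=-\frac12\Pi_p\sum_jh_j\nabla\phi_j$. The law selected by time stepping in [2], [3] has a gradient drift, that is, $\chi=0$. Accordingly, $S^0$ is taken here as the definition of the *optimal transport filter*.

## III. BACKGROUND ON LOSS FUNCTIONS

**Scoring losses:** A loss is a Borel function $D(p,\mu)\in[0,\infty]$ of a density $p$ and a probability measure $\mu$. It is a *scoring loss* [18] if

$$
D(p,\mu)=\langle p,\mathsf s(\mu,\cdot)\rangle-\langle p,\mathsf s(p,\cdot)\rangle
$$

for some function $\mathsf s$. In that case $\mathsf E\,D(p_t,\mu_t)$ equals $\mathsf E\,\mathsf s(\mu_t,X_t)$ up to a constant. The cost can then be evaluated from samples of the state, without the posterior.

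**Three examples:**

- (a) The *logarithmic loss* is $D=\int p\log(p/\mu^{ac})$, where $\mu^{ac}$ is the density of the absolutely continuous part of $\mu$. Its score is $-\log\mu^{ac}(x)$.
- (b) The *mean-square loss* has the score $\frac12\sum_{k\ne0}|k|^{-2\beta}\,|e^{ik\cdot x}-\langle\mu,e^{ik\cdot}\rangle|^2$, for an integer $\beta>\max(1,d/2)$. It adds up the squared errors of the estimates of the Fourier modes.
- (c) The *Wasserstein loss* is $D=\frac12W_2^2(p,\mu)$.

**Regular losses:** The symbol $C(p)$ denotes a bound of the form $C(\|p\|_{C^l}+\|1/p\|_\infty)^l$. The constants $C$ and $l$ may change from line to line. A family of linear operators $\Theta_p$ is *tame* if, for each $k$, there is an estimate $|\Theta_pf|_k\le C(p)|f|_l$. A tame family is *Lipschitz* if in addition

$$
|(\Theta_p-\Theta_{p'})f|_k\le C(p)C(p')\,|p-p'|_l\,|f|_l .
$$

The same terms are used for bilinear operators. Both properties are preserved by composition, and a tame inverse of a Lipschitz family is Lipschitz. By elliptic regularity, $A_p$, $A_p^{-1}$ and $\Pi_p$ are Lipschitz.

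*Definition 1:* A loss is *regular* if there are maps $H_p,N_p:\mathcal V_0\to\mathcal V$, jointly continuous in $p$ and their argument, with the following properties.

**(R1)** The map $H_p$ is linear, symmetric, positive definite and invertible, and $H_p^{\pm1}$ are Lipschitz. The operator $H_pA_p$ has a complete system of smooth eigenfunctions, orthonormal for $\langle A_p\cdot,\cdot\rangle$. With

$$
\Lambda_p=(H_pA_p)^{1/2},
$$

the operators $F(\Lambda_p)$ are tame, uniformly over functions with $\sup|F|\le1$.

**(R2)** $N_p(0)=0$, and for each $k$,
$$|N_p(\delta)-N_p(\delta')|_k\le C(p)(r+r^l)|\delta-\delta'|_l,\qquad r=|\delta|_l+|\delta'|_l.$$

**(R3)** For some $l$ and $C(p)$, whenever $C(p)|\delta|_l\le1$, the function $\rho=p+\delta$ satisfies $\rho\geq p/2$ and

$$
\big|D(p,\rho)-\tfrac12\langle\delta,H_p\delta\rangle\big|\le C(p)|\delta|_l^3,
$$

$$
D(p,\mu)\ge D(p,\rho)+\langle\mu-\rho,H_p\delta+N_p(\delta)\rangle-C(p)|\delta|_l^6\quad\text{for all }\mu .
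$$

**(R4)** $D(p,\rho)\le C(p)\|1/\rho\|_\infty^l$ for every continuous positive density $\rho$.

Thus $H_p$ is the Hessian of the loss, and (R3) is a form of convexity in $\mu$.

**Proposition 1.** *The losses (a), (b) and (c) are regular. The operator $\Lambda_p^2$ equals $p^{-1}A_p$, $(-\Delta)^{-\beta}A_p$ and the identity, respectively.*

## IV. OPTIMAL CONTROL SDE

### A. The control problem

Let $\mathcal F_t$ be generated by $\mathcal Z_t$, $S_0$ and $\tilde B$ up to time $t$. A control $U$ is admissible if it is $\mathcal F_t$-progressive and $\|U\|<\infty$. It drives the particle by

$$
dS_t=\kappa\big(a(S_t)dt+\sigma d\tilde B_t\big)+U_t\,dt,\qquad \mu_t=\mathsf P(S_t\in\cdot\,|\,\mathcal Z_t). \tag{7}
$$

Paths are lifted to $\mathbb R^d$ when they are compared. Write $\mathcal D(U)=\mathsf E\int_0^TD(p_t,\mu_t)dt$, and let $J^*_\varepsilon$ be the infimum of (1) over admissible controls. The results apply to near-minimizers, so the infimum need not be attained.

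### B. Linear Gaussian case

In this subsection only, the state space is $\mathbb R^d$, the functions $a$ and $h$ are linear, and $p_0$ is a nondegenerate Gaussian. The posterior is $\mathcal N(\hat X_t,\Sigma_t)$. Let $G_t$ be the symmetric solution of $G_t\Sigma_t+\Sigma_tG_t=\dot\Sigma_t$. The filter of [2] is

$$
dS^0_t=d\hat X_t+G_t(S_t^0-\hat X_t)\,dt,\qquad S_0^0=S_0.
$$

**Proposition 2.** *In this setting, let $\kappa=0$ and $D=\frac12W_2^2$. If $J_\varepsilon(U^\varepsilon)\le J_\varepsilon^*+o(\varepsilon^2)$, then the corresponding particles satisfy $\mathsf E\int_0^T|S^\varepsilon_t-S_t^0|^2dt\to0$.*

### C. Nonlinear case

For the model (2) and a regular loss, define

$$
\Gamma=\mathsf E\int_0^T\sum_j\langle A_t\phi_{j,t},\Lambda_t\phi_{j,t}\rangle\,dt, \tag{8}
$$

$$
v(p,h)=\Pi_p\sum_j\int_0^\infty\nabla^2\Psi_j(\tau)\,\nabla\Lambda_p\Psi_j(\tau)\,d\tau,\qquad\Psi_j(\tau)=e^{-\tau\Lambda_p}\phi_j . \tag{9}
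$$

By Lemmas 1 and 2, $\Gamma$ is finite and $v_t=v(p_t,h)$ is a gauge. Equation (6) with $\chi=v$ will be called the *optimal control sde*.

**Theorem 1 (Loss against energy).** *Consider the model (2), with $h$ not constant, and a regular loss. Then $J^*_\varepsilon=\frac12\Gamma\varepsilon+O(\varepsilon^\gamma)$ for every $\gamma<3/2$, and*

$$
\lim_{M\to\infty}M\cdot\inf\{\mathcal D(U):\|U\|^2\le M\}=\frac{\Gamma^2}{8}. \tag{10}
$$

*For the logarithmic loss, this limit is at least*

$$
\mathcal I^3\Big/\ \mathsf E\int_0^T|\nabla h(X_t)|^2dt,
$$

*where $\mathcal I$ is the mutual information between the paths $X$ and $Z$ on $[0,T]$.*

**Theorem 2 (Selection of a unique filter).** *Consider the model (2) and a regular loss. For admissible controls $U^\varepsilon$ with particles $S^\varepsilon$, put*

$$
\Delta_\varepsilon=\varepsilon^{-2}\big(J_\varepsilon(U^\varepsilon)-J^*_\varepsilon\big).
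$$

*Convergence of particles is understood uniformly on $[0,T]$, in probability, as $\varepsilon\to0$.*

1. *If $\Delta_\varepsilon\to0$, then $S^\varepsilon\to S^v$.*
2. *If $S^\varepsilon\to S$ and $\liminf\Delta_\varepsilon<\infty$, then $S$ solves the optimal control sde with an additional adapted drift $w_t\,dt$, and $\frac12\|w\|^2\le\liminf\Delta_\varepsilon$.*
3. *For every gauge $\chi$, the filter $S^\chi$ is exact. Among families with $S^\varepsilon\to S^\chi$, the smallest value of $\liminf\Delta_\varepsilon$ is*

$$
\frac12\,\mathsf E\int_0^T\big\langle p_t,|\chi_t-v_t|^2\big\rangle\,dt. \tag{11}
$$

*Remark 2:* Equation (7) contains no term in $dZ$. The gain times innovation structure and the Poisson equation (4) appear only in the limit. By part 2, every limit of controls with excess cost $O(\varepsilon^2)$ has this gain. Formula (11) is an integral cost on the exact filters (6), and it has exactly one minimizer.

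### D. Comparison with time stepping

**Theorem 3.** *For the Wasserstein loss, $v\equiv0$, so the limit $S^v$ is the optimal transport filter. Now let $d\ge2$ and let $D$ be any regular loss.*

1. *Fix $p$. If $H_p$ is a multiple of $A_p^{-1}$, then $v(p,h)=0$ for all $h$. Otherwise $v(p,h)\neq0$ for an open dense set of $h\in C^\infty(\mathbb T;\mathbb R^m)$.*
2. *For the logarithmic and mean-square losses, the second alternative holds for every $p$. For every regular scoring loss, it holds for some $p$.*
3. *If $v(p_0,h)\ne0$, then $S^v\ne S^0$, and the price (11) of the optimal transport filter is strictly positive.*

*Remark 3:* Suppose $m=1$ and $\phi=\sum_ic_ie_i$ is a finite sum with $\Lambda_pe_i=\lambda_ie_i$. Then (9) becomes

$$
v=\sum_{i<k}c_ic_k\,\frac{\lambda_k-\lambda_i}{\lambda_k+\lambda_i}\;\Pi_p\big(\nabla^2e_i\,\nabla e_k\big). \tag{12}
$$

This has a simple interpretation. The controller removes the error in mode $e_i$ at the rate $\lambda_i/\varepsilon$. Modes with different rates respond out of phase, so $\mu_t$ describes small loops around $p_t$. A loop lasts a time of order $\varepsilon$ and rearranges the particles by an amount of order $\varepsilon$. The accumulated effect is of order one.

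## V. EXAMPLE

Take $d=2$, the uniform density $p=1$, and $h(x)=\cos x_1+2\cos(x_1+x_2)$. Then $\phi=e_1+e_2$, with $e_1=\cos x_1$ and $e_2=\cos(x_1+x_2)$. Both are eigenfunctions of $\Lambda_p$ for all three losses. Moreover,

$$
\nabla^2e_1\nabla e_2=\tfrac12\big(\sin x_2+\sin(2x_1+x_2)\big)\,(1,0).
$$

Projecting each Fourier mode and using (12) gives

$$
v=\frac q2\Big[\sin x_2\,(1,0)+\tfrac15\sin(2x_1+x_2)\,(1,-2)\Big],\qquad q=\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}.
$$

| Loss | $(\lambda_1,\lambda_2)$ | $q$ |
|---|---|---|
| logarithmic | $(1,\sqrt2)$ | $3-2\sqrt2$ |
| Wasserstein | $(1,1)$ | $0$ |
| mean-square, $\beta=2$ | $(1,1/\sqrt2)$ | $-(3-2\sqrt2)$ |

All three limit filters are exact and have the same gain. At this density, the two scoring losses make the particles circulate in opposite directions relative to the optimal transport filter.

## VI. CONCLUSION

For smooth models on the torus, the mean-field FPF is the small-penalty limit of an optimal control problem with an integral cost. The gain is the same for all regular losses, and the Hessian of the loss determines the drift. The time stepping law corresponds to the Wasserstein loss. When $d\ge2$, no regular scoring loss reproduces it for all models. Nonlinear models on $\mathbb R^d$, and the joint limit of a small penalty and many particles, are left open.

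## APPENDIX

### A. Proof of Proposition 1

For (a), take $H_p\delta=\delta/p$ and $N_p(\delta)=\sum_{n=2}^5(-1)^{n-1}(\delta/p)^n$. Then $H_p^{-1}f=p(f-\langle p,f\rangle)$. The inequality $\log y\le y-1$ gives

$$D(p,\mu)\ge D(p,\rho)+\langle\mu-\rho,1-p/\rho\rangle.$$

Taylor expansion in $\delta/p$ now gives (R3). For (b), the loss is quadratic, with $H_p=(-\Delta)^{-\beta}$ and $N_p=0$. In both cases (R2) and (R4) are immediate.

To check (R1), put $K=\Lambda_p^{-2}$ in case (a) and $K=\Lambda_p^2$ in case (b). Then $|Kf|_{k+2}\le C(p)|f|_k$ for $k\ge1$, and $K^{-1}$ is tame. Thus $K$ is positive, symmetric and compact for $\langle A_p\cdot,\cdot\rangle$, with smooth eigenfunctions. The identity $F(\Lambda_p)=K^nF(\Lambda_p)K^{-n}$ gives

$$|F(\Lambda_p)f|_{2n+1}\le C(p)\sup|F|\,|K^{-n}f|_1.$$

For (c), take $H_p=A_p^{-1}$, so that (R1) and (R4) are clear. For $f\in\mathcal V$, put

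$$
\rho_f(x)=p(x-\nabla f(x))\det(\mathrm{Id}-\nabla^2f(x)).
$$

This has integral one, because $x-\nabla f$ has degree one. Taylor's formula gives $\rho_f=p+A_pf+M_p(f)$, where $M_p$ satisfies the estimate in (R2). Define

$$f_1=H_p\delta,\qquad f_{n+1}=H_p(\delta-M_p(f_n)),\qquad N_p(\delta)=f_5-f_1.$$

Then (R2) holds. For small $\delta$, induction gives $|f_{n+1}-f_n|_k\le C(p)|\delta|_l^{n+1}$. With $f=f_5$, the difference $\rho_f-\rho=A_p(f_5-f_6)$ is therefore of order six.

For small $\delta$, the function $|x|^2/2-f$ is strictly convex. Hence $x-\nabla f$ is the optimal map from $\rho_f$ to $p$, with Kantorovich potential $f$ [19]. It follows that

$$
D(p,\rho_f)=\tfrac12\langle\rho_f,|\nabla f|^2\rangle,\qquad D(p,\mu)\ge D(p,\rho_f)+\langle\mu-\rho_f,f\rangle .
$$

Since $D(p,\cdot)$ is Lipschitz in total variation, (R3) follows. ∎

### B. Proof of Proposition 2

Write $U=\bar U+V$ and $S=\bar S+Y$, where a bar denotes conditional expectation given $\mathcal Z_t$. Then $\dot{\bar S}=\bar U$ and $\dot Y=V$. If $\nu_t$ is the conditional law of $Y_t$, the cost splits as

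$$
2J_\varepsilon=\Big[\|\bar S-\hat X\|^2+\varepsilon^2\|\bar U\|^2\Big]+\Big[\mathsf E\!\int_0^T\! W_2^2(\nu_t,\mathcal N(0,\Sigma_t))dt+\varepsilon^2\|V\|^2\Big].
$$

The two brackets can be minimized independently, so each is within $o(\varepsilon^2)$ of its infimum. The first infimum tends to zero, as the choice $\bar U=\varepsilon^{-1/2}(\hat X-\bar S)$ shows. Hence $\|\bar S-\hat X\|\to0$.

Put $Y^0=S^0-\hat X$ and $c=\int_0^T\operatorname{tr}(G\Sigma G)dt$. The choice $V=GY^0$ makes the second bracket equal to $\varepsilon^2c$. For near-minimizers, therefore, $\limsup\|V\|^2\le c$ and the Wasserstein term tends to zero. In particular, $P_t=\mathsf E[Y_tY_t^\top]$ converges to $\Sigma_t$ in $L^1(0,T)$.

For a smooth symmetric matrix function $K_t$ with compact support in $(0,T)$,

$$
2\,\mathsf E\!\int V\cdot KY\,dt=-\int\operatorname{tr}(\dot KP)\,dt\ \longrightarrow\ \int\operatorname{tr}(K\dot\Sigma)\,dt=2\int\operatorname{tr}(K\Sigma G)\,dt .
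$$

Both $\|V\|$ and $\sup_t\mathsf E|Y_t|^2$ are bounded. Approximating $G$ by such $K$ in $L^2(0,T)$ gives $\mathsf E\int V\cdot GY\,dt\to c$. Also $\|GY\|^2\to c$. Thus $\|V-GY\|\to0$, and Gronwall's inequality gives $\|Y-Y^0\|\to0$. ∎

### C. Preliminary estimates

The notation $f=\mathcal O(\varepsilon^\alpha)$ means that, for all $k$, all $q<\infty$ and all $\alpha'<\alpha$,

$$
(\mathsf E|f|_k^q)^{1/q}\le C\varepsilon^{\alpha'}
$$

uniformly in the time variables. It is also used for numbers. By Hölder's inequality and the next lemma, exponents add under products, and tame operators evaluated at the posterior preserve them. Progressively measurable versions of conditional expectations are used throughout.

**Lemma 1.** *Every $\sup_{t\le T}C(p_t)$ has all moments, and $(\mathsf E|p_t-p_s|_k^q)^{1/q}\le C|t-s|^{1/2}$.*

*Proof.* Work under the reference measure for which $Z$ is a Wiener process. The density of $\mathsf P$ with respect to it has all moments, because $h$ is bounded. The unnormalized posterior has the Feynman–Kac representation

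$$
\tilde p_t(x)=\mathsf E'\Big[p_0(Y_t)\exp\Big(\int_0^th(Y_{t-s})\cdot dZ_s-\int_0^t\big(\tfrac12|h|^2+\nabla\cdot a\big)(Y_s)ds\Big)\Big].
$$

Here $dY=-a(Y)ds+\sigma dB'$, $Y_0=x$, and $\mathsf E'$ averages over an independent Wiener process $B'$.

The $x$-derivatives of $Y$ have deterministic bounds, since the noise is additive. Given $B'$, the stochastic integral and its $x$-derivatives are Gaussian with bounded variance. So all derivatives of $\tilde p_t(x)$ have all moments, uniformly in $(t,x)$. Jensen's inequality gives the same for $1/\tilde p_t(x)$, and hence for its derivatives.

Sobolev embedding now bounds the moments of all norms of $p_t$ and $1/p_t$, uniformly in $t$. Equation (3) and the Burkholder inequality give the increment bound. Kolmogorov's criterion, applied to $p$ and $1/p$, gives the supremum. ∎

For $0\le s\le t\le T$, define

$$
Q_p(t,s)=\frac{\cosh(\Lambda_p(T-t)/\varepsilon)}{\cosh(\Lambda_p(T-s)/\varepsilon)},\qquad R_p(t)=\Lambda_p^{-1}\tanh(\Lambda_p(T-t)/\varepsilon).
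$$

For fixed $p$, these commuting operators satisfy

$$
\varepsilon\partial_tQ=-\Lambda^2R(t)Q,\qquad\varepsilon\partial_sQ=\Lambda^2R(s)Q,\qquad\varepsilon\partial_t\big(R(t)Q\big)=-Q. \tag{13}
$$

**Lemma 2.** *For each $n$, the families $R_p(t)$, $(1+(t-s)/\varepsilon)^nQ_p(t,s)$, $\Lambda_p$ and $(1+\tau)^ne^{-\tau\Lambda_p}$ are Lipschitz, uniformly in $\varepsilon,s,t$ and $\tau\ge0$.*

*Proof.* The families $\Lambda_p^{\pm2}$ are Lipschitz. By (R1), a bound $|F(\lambda)|\le c(\lambda^{2n}+\lambda^{-2n})$ therefore makes $F(\Lambda_p)$ tame, with constants proportional to $c$. The ratio of hyperbolic cosines is at most $2e^{-\lambda(t-s)/\varepsilon}$, and

$$e^{-\lambda\tau}\le C_n(1+\lambda^{-2n})(1+\tau)^{-2n}.$$

Together with $|\tanh|\le1$, this proves that all four families are tame.

For the Lipschitz property of $R$, use the expansion

$$
\frac{\tanh\tau\lambda}{\lambda}=\frac2\tau\sum_{i\ge0}\frac1{\lambda^2+\omega_i^2},\qquad\omega_i=\frac{\pi(i+1/2)}{\tau}.
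$$

Since $(\lambda^2+\omega^2)^{-1}\le(1+\lambda^{-2})(1+\omega^2)^{-1}$, the resolvent $(\Lambda_p^2+\omega^2)^{-1}$ is tame with constants of order $(1+\omega^2)^{-1}$. By the resolvent identity, it is Lipschitz with constants of at most that order. The sum of these constants is controlled by $\frac2\tau\sum_i(1+\omega_i^2)^{-1}=\tanh\tau\le1$.

Next, (13) gives

$$
Q_{p'}(t,s)-Q_p(t,s)=\frac1\varepsilon\int_s^tQ_p(t,r)\big[\Lambda_p^2R_p(r)-\Lambda_{p'}^2R_{p'}(r)\big]Q_{p'}(r,s)\,dr .
$$

This proves the claim for $Q$. The families $\Lambda_p$ and $e^{-\tau\Lambda_p}$ are the limits of $\Lambda_p^2R_p$ and $Q_p$ as $(T-t)/\varepsilon\to\infty$ with $(t-s)/\varepsilon=\tau$. ∎

**Lemma 3 (Freezing).** *Let $g(t,s)$ be $\mathcal Z_s$-progressive, with $(1+|t-s|/\varepsilon)^ng(t,s)=\mathcal O(\varepsilon^\alpha)$ for all $n$. Let $\Theta_p$ be Lipschitz. Then*

$$
\frac1\varepsilon\int g\,ds=\mathcal O(\varepsilon^\alpha),\qquad\frac1\varepsilon\int(\Theta_t-\Theta_s)g\,ds=\mathcal O(\varepsilon^{\alpha+1/2}),
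$$

$$
\int_0^tg\,dI^j_s=\mathcal O(\varepsilon^{\alpha+1/2}),\qquad\Theta_t\!\int_0^tg\,dI^j_s-\int_0^t\Theta_sg\,dI^j_s=\mathcal O(\varepsilon^{\alpha+1}).
$$

*The family $\Theta$ may also depend on $t$ and $\varepsilon$, if its bounds do not.*

*Proof.* The first three estimates follow from Lemma 1 and the Minkowski and Burkholder inequalities. For the last, let $\ell=\varepsilon^{1-\eta}$ and $r=(t-\ell)^+$. Times $s<r$ contribute $\mathcal O(\varepsilon^n)$ for every $n$. Since $\Theta_r$ is $\mathcal Z_r$-measurable, the rest equals

$$
(\Theta_t-\Theta_r)\int_r^tg\,dI^j_s-\int_r^t(\Theta_s-\Theta_r)g\,dI^j_s=\mathcal O(\ell^{1/2}\varepsilon^{\alpha+1/2}).
$$

The number $\eta>0$ is arbitrary. ∎

### D. Approximate solution of the optimality system

A pair $(\theta,b)$ of $\mathcal Z_t$-progressive $\mathcal V$-valued processes is called a *costate* if

$$
\theta_t=-\frac1\varepsilon\,\mathsf E\Big[\int_t^Tb_s\,ds\,\Big|\,\mathcal Z_t\Big]. \tag{14}
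$$

Let $\rho_t$ be adapted, smooth in $x$, of integral one, and absolutely continuous in $t$, with $\rho_0=p_0$. It is not required to be positive. Put $\delta=\rho-p$, and define the residuals

$$
\begin{aligned}
\mathsf e_1&=\varepsilon(\partial_t\rho-\kappa\mathcal L^*\rho)-A_\rho\theta\ \in\mathcal V_0,\\
\mathsf e_2&=b+\varepsilon\kappa\mathcal L\theta+\tfrac12|\nabla\theta|^2-H_p\delta-N_p(\delta)\ \in\mathcal V.
\end{aligned} \tag{15}
$$

The next lemma solves the linearized system approximately.

**Lemma 4.** *Let $g_1\in\mathcal V_0$ and $g_2\in\mathcal V$ be progressive and $\mathcal O(\varepsilon^\alpha)$. There are a costate $(\tilde\theta,\tilde b)$ and an adapted, absolutely continuous $\tilde\delta\in\mathcal V_0$ with $\tilde\delta_0=0$, all $\mathcal O(\varepsilon^\alpha)$, such that*

$$
\varepsilon\partial_t\tilde\delta-A_t\tilde\theta=g_1+\mathcal O(\varepsilon^{\alpha+1/2}),\qquad\tilde b-H_t\tilde\delta=g_2+\mathcal O(\varepsilon^{\alpha+1/2}).
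$$

*Proof.* Write $\simeq$ for equality up to $\mathcal O(\varepsilon^{\alpha+1/2})$. Put $k_s=g_{2,s}+R_s(s)H_sg_{1,s}$ and

$$
\hat\zeta_t=-\frac1\varepsilon\int_t^TQ_s(s,t)k_s\,ds,\qquad\zeta_t=\mathsf E[\hat\zeta_t|\mathcal Z_t],\qquad b^\zeta_t=\mathsf E[\varepsilon\partial_t\hat\zeta_t|\mathcal Z_t].
$$

Since $\hat\zeta_T=0$, the pair $(\zeta,b^\zeta)$ is a costate. By (13) and Lemma 3,

$$b_t^\zeta\simeq k_t+\Lambda_t^2R_t(t)\zeta_t.$$

Next put $n_s=\Lambda_s^2\zeta_s+H_sg_{1,s}$ and

$$
\tilde\delta_t=\frac1\varepsilon\int_0^tH_s^{-1}Q_s(t,s)n_s\,ds,\qquad y_t=-\frac1\varepsilon\int_0^tR_s(t)Q_s(t,s)n_s\,ds .
$$

The process $y$ is adapted and $y_T=0$, so $(y,\varepsilon\partial_ty)$ is a costate. Using (13), Lemma 3 and $H^{-1}\Lambda^2=A$,

$$
\varepsilon\partial_t\tilde\delta\simeq H_t^{-1}n_t+A_ty_t=A_t(\zeta_t+y_t)+g_1,\qquad\varepsilon\partial_ty\simeq-R_t(t)n_t+H_t\tilde\delta_t .
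$$

Take $\tilde\theta=\zeta+y$ and $\tilde b=b^\zeta+\varepsilon\partial_ty$. The terms containing $R_t(t)$ cancel, leaving $\tilde b\simeq g_2+H_t\tilde\delta$. The size bounds follow from Lemma 3. ∎

Define $\Phi_j(t,s)=Q_s(t,s)\phi_{j,s}$ and $\Phi_j'=\varepsilon\partial_t\Phi_j$. Sums over $j$ are understood in stochastic integrals.

**Lemma 5.** *There exist $\rho$ and a costate $(\theta,b)$ such that $\delta,\theta,b=\mathcal O(\varepsilon^{1/2})$ and $\mathsf e_1,\mathsf e_2=\mathcal O(\varepsilon^3)$. With $\xi_t=A_t^{-1}\delta_t$,*

$$
\xi_t=-\int_0^t\Phi_j(t,s)\,dI^j_s+\mathcal O(\varepsilon),\qquad\theta_t=-\int_0^t\Phi_j'(t,s)\,dI^j_s+\mathcal O(\varepsilon). \tag{16}
$$

*Proof.* Start from

$$
\delta_t=-\int_0^tA_s\Phi_j\,dI_s^j,\qquad\theta_t=-\int_0^t\Phi_j'\,dI_s^j,\qquad b_t=-\int_0^t\Lambda_s^2\Phi_j\,dI_s^j .
$$

These are $\mathcal O(\varepsilon^{1/2})$. Since $\varepsilon\partial_t\Phi_j'=\Lambda_s^2\Phi_j$ and $\Phi_j'(T,s)=0$, the stochastic Fubini theorem gives (14).

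By (3) and (4), the martingale part of $dp$ is $\sum_jA_p\phi_jdI^j$. It cancels in $\rho=p+\delta$, because $\Phi_j(t,t)=\phi_{j,t}$. Thus $\rho$ is absolutely continuous, and Lemma 3 gives

$$
\varepsilon\partial_t\rho=\varepsilon\mathcal L^*p-\int_0^tA_s\Phi'_j\,dI_s^j=A_t\theta_t+\mathcal O(\varepsilon),\qquad b_t=H_t\delta_t+\mathcal O(\varepsilon).
$$

The remaining terms in (15) are quadratic or carry a factor $\varepsilon$. So both residuals are $\mathcal O(\varepsilon)$.

Suppose the residuals are $\mathcal O(\varepsilon^\alpha)$ with $\alpha\ge1$. Add the correction given by Lemma 4 for $g_i=-\mathsf e_i$. The terms $A_\delta\theta$, $|\nabla\theta|^2$ and $N_p(\delta)$ change by $\mathcal O(\varepsilon^{\alpha+1/2})$, the last by (R2). The terms containing $\kappa$ change by $\mathcal O(\varepsilon^{\alpha+1})$. Hence the new residuals are $\mathcal O(\varepsilon^{\alpha+1/2})$.

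Four steps give $\alpha=3$. All corrections are $\mathcal O(\varepsilon)$, so (16) follows from Lemma 3. ∎

These processes are fixed from now on.

**Lemma 6 (Averaging).** *Let $\mathcal B_p$ be a bilinear Lipschitz family, and let $\ell=\varepsilon^{1-\eta}$ with $0<\eta<1$. For $\ell\le t\le T-\ell$ and $r=t-\ell$,*

$$
\mathsf E\big[\varepsilon^{-1}\mathcal B_t(\xi_t,\theta_t)\,\big|\,\mathcal Z_r\big]=\sum_j\int_0^\infty\mathcal B_r(\Psi_j,\Psi_j')\,d\tau+\mathcal O(\ell^{1/2}),
$$

*where $\Psi_j$ is taken at $p_r$ and $\Psi_j'=-\Lambda_r\Psi_j$. The same holds for the pairs $(\xi,\xi)$ and $(\theta,\theta)$, with $(\Psi_j,\Psi_j)$ and $(\Psi'_j,\Psi'_j)$ on the right.*

*Proof.* In (16), times $s<r$ contribute $\mathcal O(\varepsilon^n)$ for every $n$. By Lemmas 1 and 2, replacing $p_s$ by $p_r$ in the kernels on $[r,t]$ costs $\mathcal O((\varepsilon\ell)^{1/2})$.

Put $\tau=(t-s)/\varepsilon$. The spectral multipliers of $Q$ and $\Lambda RQ$ differ from $e^{-\lambda\tau}$ by at most $2e^{-2\lambda\ell/\varepsilon}$. By the proof of Lemma 2, these differences also contribute $\mathcal O(\varepsilon^n)$. Up to $\mathcal O((\varepsilon\ell)^{1/2})$, therefore,

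$$
\xi_t=-\int_r^t\Psi_j\big(\tfrac{t-s}\varepsilon\big)dI_s^j,\qquad\theta_t=-\int_r^t\Psi_j'\big(\tfrac{t-s}\varepsilon\big)dI_s^j .
$$

These integrands are $\mathcal Z_r$-measurable. Replace $\mathcal B_t$ by $\mathcal B_r$ and apply the conditional Itô isometry. The tail $\tau>\ell/\varepsilon$ of the resulting integral is negligible by Lemma 2. ∎

### E. Proof of Theorem 1

**Step 1: Completing the square.** For an admissible $U$, put

$$
w_t=U_t-\varepsilon^{-1}\nabla\theta_t(S_t),\qquad f=b+\varepsilon\kappa\mathcal L\theta+\tfrac12|\nabla\theta|^2 ,
$$

using zero-mean representatives of $b$ and $\theta$. Conditionally on the whole path $Z$, the process $\tilde B$ is still a Wiener process. Itô's formula therefore gives

$$
\mathsf E[b_s(S_s)-b_s(S_0)]=\mathsf E\int_0^s(U_t\cdot\nabla b_s+\kappa\mathcal Lb_s)(S_t)\,dt .
$$

Integrate over $s$, and use (14) and $\mathsf E[b_s|\mathcal F_t]=\mathsf E[b_s|\mathcal Z_t]$. The result is

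$$
\mathsf E\int_0^T\big[\varepsilon U_t\cdot\nabla\theta_t(S_t)+\langle\mu_t,b_t+\varepsilon\kappa\mathcal L\theta_t\rangle\big]dt=-\varepsilon\langle p_0,\theta_0\rangle .
$$

Expanding $|w|^2$ now yields the exact identity

$$
J_\varepsilon(U)=\frac{\varepsilon^2}2\|w\|^2+\mathsf E\int_0^T\big[D(p_t,\mu_t)-\langle\mu_t,f_t\rangle\big]dt-\varepsilon\langle p_0,\theta_0\rangle. \tag{17}
$$

**Step 2: Lower bound.** By (15) and Lemma 1, the increments of $\delta$ are bounded by $C\varepsilon^{-1}|t-s|^{1/2}$ in every moment and Sobolev norm. Interpolate this with $\delta=\mathcal O(\varepsilon^{1/2})$ and apply Kolmogorov's criterion. This gives $\sup_t|\delta_t|_l=\mathcal O(\varepsilon^{1/2})$.

With the constants of (R3), let

$$T_\varepsilon=T\wedge\inf\{t:C(p_t)|\delta_t|_l\ge1\}.$$

Then $\mathsf P(T_\varepsilon<T)=O(\varepsilon^n)$ for every $n$. Define a number that does not depend on $U$:

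$$
c_\varepsilon=\mathsf E\int_0^{T_\varepsilon}\big[D(p_t,\rho_t)-\langle\rho_t,f_t\rangle\big]dt-\varepsilon\langle p_0,\theta_0\rangle .
$$

Modulo constants, $f=H_p\delta+N_p(\delta)+\mathsf e_2$. Apply (R3) before $T_\varepsilon$, and use $D\ge0$ afterwards. Then (17) gives, uniformly in $U$,

$$
J_\varepsilon(U)\ge c_\varepsilon+\frac{\varepsilon^2}2\|w\|^2-\mathcal O(\varepsilon^3). \tag{18}
$$

**Step 3: Upper bound.** Given a gauge $\chi$, let $U^{\varepsilon,\chi}$ be the feedback control

$$
U_t=\Big(\frac{\nabla\theta_t}\varepsilon+\frac{\nabla(-\Delta)^{-1}\mathsf e_1}{\varepsilon\rho_t}+\frac{p_t(\chi_t-v_t)}{\rho_t}\Big)(S_t)\quad\text{for }t\le T_\varepsilon, \tag{19}
$$

and $U_t=0$ afterwards. It is admissible because $\rho\ge p/2$ up to $T_\varepsilon$.

By (15), $\rho$ solves the Fokker–Planck equation of (7) with this feedback, for almost every path $Z$. The coefficients are smooth in $x$, with norms integrable in $t$, so the solution is unique. Hence $\mu_t=\rho_t$ up to $T_\varepsilon$.

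Afterwards, the maximum principle gives $\mu_t\ge c\min p_{T_\varepsilon}$. By (R4), that interval contributes $O(\varepsilon^n)$ for every $n$. Therefore

$$
J_\varepsilon(U^{\varepsilon,\chi})=c_\varepsilon+\frac{\varepsilon^2}2\|w\|^2+\mathcal O(\varepsilon^3). \tag{20}
$$

For $\chi=v$, one has $\|w\|=\mathcal O(\varepsilon^2)$. Together with (18), this shows

$$
J_\varepsilon^*=c_\varepsilon+\mathcal O(\varepsilon^3)=J_\varepsilon(U^{\varepsilon,v})+\mathcal O(\varepsilon^3). \tag{21}
$$

**Step 4: Evaluation.** Up to $\mathcal O(\varepsilon^{3/2})$, (R3) and (19) give

$$
\mathcal D(U^{\varepsilon,v})=\tfrac12\mathsf E\!\int_0^T\!\langle A_t\xi_t,\Lambda_t^2\xi_t\rangle dt,\qquad\tfrac{\varepsilon^2}2\|U^{\varepsilon,v}\|^2=\tfrac12\mathsf E\!\int_0^T\!\langle A_t\theta_t,\theta_t\rangle dt .
$$

By the spectral theorem,

$$
\int_0^\infty\langle A\Psi_j,\Lambda^2\Psi_j\rangle d\tau=\int_0^\infty\langle A\Psi_j',\Psi_j'\rangle d\tau=\tfrac12\langle A\phi_j,\Lambda\phi_j\rangle .
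$$

Apply Lemma 6. The two end intervals of length $\ell$ contribute $\mathcal O(\varepsilon\ell)$. Each of the two parts of the cost thus equals $\Gamma\varepsilon/4+\mathcal O(\varepsilon^{3/2})$, which proves the expansion of $J_\varepsilon^*$.

Since $h$ is not constant, $\Gamma>0$. If $\|U\|^2\le M$, then $\mathcal D(U)\ge J_\varepsilon^*-\varepsilon^2M/2$. The choice $\varepsilon=\Gamma/(2M)$ gives the lower bound in (10). For the upper bound, use $U^{\varepsilon,v}$ with $\varepsilon=(1+\eta)\Gamma/(2M)$, and let $\eta\downarrow0$.

For the logarithmic loss, take the spectral measure of $\Lambda_t$ in $L^2(p_t)$ at the vector $h_j-\langle p_t,h_j\rangle$. Sum over $j$, integrate over $t$, and take the expectation. The resulting measure $\nu$ satisfies

$$
\int\lambda^{-1}d\nu=\Gamma,\qquad\int\lambda^2d\nu=\mathsf E\int_0^T|\nabla h(X_t)|^2dt,\qquad\int d\nu=2\mathcal I .
$$

The last identity is Duncan's formula, $\mathcal I=\frac12\mathsf E\int_0^T|h(X_t)-\langle p_t,h\rangle|^2dt$ [20]. Hölder's inequality gives $(2\mathcal I)^3\le\Gamma^2\int\lambda^2d\nu$. ∎

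### F. Proof of Theorem 2

For a continuous adapted process $S$, let $\mathcal Y_t(S)$ be the integral over $[0,t]$ of the right side of (6) with $\chi=v$. The main step is the following estimate, which holds for every control.

**Lemma 7.** *For each $\gamma<1/2$ there is a constant $C$ such that every admissible $U$ satisfies*

$$
\mathsf E\sup_{t\le T}\Big|S_t-S_0-\mathcal Y_t(S)-\int_0^tw_s\,ds\Big|\le C\varepsilon^\gamma(1+\|w\|). \tag{22}
$$

*Proof.* Call a process negligible if it obeys a bound of this form.

**Step 1: Removing the fast motion.** The map $(p,\delta)\mapsto A_p^{-1}\delta$ is smooth between Sobolev spaces of high order. So $\xi$ is an Itô process, say $d\xi=\xi^0dt+\sum_j\xi^jdI^j$, with $\xi=0$ at time zero. Write $A=A_t$. Differentiating $A\xi=\rho-p$ gives

$$
A\xi^j+A_{A\phi_j}\xi=-A\phi_j,\qquad A\xi^0+A_{\mathcal L^*p}\xi+\sum_jA_{A\phi_j}\xi^j=\partial_t\rho-\mathcal L^*p .
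$$

Insert (15) and $\delta=A\xi$. Up to $\mathcal O(\varepsilon^{1/2})$, this yields

$$
\xi^j=-\phi_j,\qquad\xi^0=\varepsilon^{-1}\theta+\varepsilon^{-1}A^{-1}A_{A\xi}\theta-\tilde\psi,
$$

where

$$\tilde\psi=A^{-1}\Big[(1-\kappa)\mathcal L^*p-\sum_jA_{A\phi_j}\phi_j\Big].$$

Apply the Itô–Wentzell formula to $\nabla\xi_t(S_t)$. There is no cross variation, because $I$ and $\tilde B$ are independent. The term $\nabla\theta/\varepsilon$ cancels in $S-\nabla\xi(S)$. Up to the differential of a negligible process,

$$
d\big(S-\nabla\xi(S)\big)=\kappa(a\,dt+\sigma d\tilde B)+\sum_j\nabla\phi_j\,dI^j+\big[w+\nabla\tilde\psi-\varepsilon^{-1}\mathcal B_t(\xi,\theta)\big]dt, \tag{23}
$$

where all fields are evaluated at $S_t$ and

$$
\mathcal B_p(f,g)=\nabla A_p^{-1}A_{A_pf}\,g+\nabla^2f\,\nabla g .
$$

The omitted terms are the errors in $\xi^0$ and $\xi^j$, together with $\nabla^2\xi\,w\,dt$ and $\kappa(\mathcal L\nabla\xi\,dt+\nabla^2\xi\,\sigma d\tilde B)$. The process $\nabla\xi_t(S_t)$ is itself negligible, by the bound on $\sup_t|\delta_t|_l$.

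**Step 2: Averaging.** Put

$$\bar{\mathcal B}(p)=\sum_j\int_0^\infty\mathcal B_p(\Psi_j,\Psi_j')\,d\tau,\qquad F_t=\varepsilon^{-1}\mathcal B_t(\xi_t,\theta_t)-\bar{\mathcal B}(p_t).$$

Then $F=\mathcal O(1)$. The claim is that $\int_0^tF_s(S_s)ds$ is negligible.

Let $\ell=\varepsilon^{1-\eta}$. Times outside $[\ell,T-\ell]$ contribute $\mathcal O(\ell)$. Since $\nabla\theta/\varepsilon=\mathcal O(\varepsilon^{-1/2})$,

$$
(\mathsf E|S_t-S_{t-\ell}|^2)^{1/2}\le C\varepsilon^{1/2-2\eta}(1+\|w\|).
$$

For small $\eta$, one may therefore replace $F_t(S_t)$ by $F_t(S_{t-\ell})$. By Lemma 2, $\bar{\mathcal B}$ is Lipschitz in $p$. Lemmas 1 and 6 then give

$$
\mathsf E[F_t(S_{t-\ell})|\mathcal F_{t-\ell}]=\mathsf E[F_t|\mathcal Z_{t-\ell}](S_{t-\ell})=\mathcal O(\ell^{1/2}).
$$

Let $n_t$ be $F_t(S_{t-\ell})$ minus this conditional expectation, extended by zero outside $[\ell,T-\ell]$. For each $r\in[0,\ell)$, the variables $n_{r+i\ell}$ are martingale differences. By Doob's inequality,

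$$
\mathsf E\sup_t\Big|\int_0^tn_s\,ds\Big|\le\int_0^\ell\mathsf E\max_k\Big|\sum_{i\le k}n_{r+i\ell}\Big|\,dr=\mathcal O(\ell^{1/2}).
$$

This proves the claim.

**Step 3: Identifying the drift.** It remains to show that $\nabla\tilde\psi-\bar{\mathcal B}=\nabla\psi+v$. Applying $\Pi_p$ to the left side removes the gradients and leaves exactly (9).

For the gradient part, integration by parts gives

$$
\langle A_{Af}g,z\rangle=\big\langle p,\nabla^2g(\nabla f,\nabla z)+\nabla^2z(\nabla f,\nabla g)\big\rangle .
$$

Adding $\langle p,\nabla^2f(\nabla g,\nabla z)\rangle$ shows that $\langle p,\mathcal B_p(f,g)\cdot\nabla z\rangle$ is symmetric in $f$ and $g$. At $(\Psi_j,\Psi_j')$ it is therefore a total derivative in $\tau$. Integrating over $\tau$,

$$
\langle p,\bar{\mathcal B}\cdot\nabla z\rangle=-\sum_j\big\langle p,\nabla^2\phi_j(\nabla\phi_j,\nabla z)+\tfrac12\nabla^2z(\nabla\phi_j,\nabla\phi_j)\big\rangle .
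$$

The definition of $\tilde\psi$ gives

$$
\langle p,\nabla\tilde\psi\cdot\nabla z\rangle=(1-\kappa)\langle p,\mathcal Lz\rangle-\sum_j\big\langle p,\nabla^2\phi_j(\nabla\phi_j,\nabla z)+\nabla^2z(\nabla\phi_j,\nabla\phi_j)\big\rangle .
$$

The difference of these two expressions is the right side of (5). ∎

*Proof of Theorem 2.* A standard stability fact is used. Suppose $S^\varepsilon$ solves the integral form of (6) up to a continuous adapted remainder that tends to zero uniformly in probability. Then $S^\varepsilon\to S^\chi$. To see this, stop when the time integral of the squared $C^1$ norms of the coefficients reaches a fixed level, or when the remainder reaches a small threshold. Apply the Burkholder and Gronwall inequalities, and then remove the stopping.

By (18) and (21), every family of controls satisfies

$$
\tfrac12\|w^\varepsilon\|^2\le\Delta_\varepsilon+o(1). \tag{24}
$$

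*Part 1.* Here $\|w^\varepsilon\|\to0$. Lemma 7 and stability give $S^\varepsilon\to S^v$.

*Part 2.* Take a subsequence along which $\Delta_\varepsilon$ tends to its lower limit and $w^\varepsilon$ converges weakly in $L^2$ to a progressive process $w$. By (24), $\frac12\|w\|^2\le\liminf\Delta_\varepsilon$. Dominated convergence gives $\mathcal Y(S^\varepsilon)\to\mathcal Y(S)$ in probability. By Lemma 7, $\int_0^tw^\varepsilon ds$ converges in probability to $S_t-S_0-\mathcal Y_t(S)$. It also converges weakly in $L^2$ to $\int_0^tw\,ds$, so the two limits agree.

*Part 3.* Use the controls (19). Since $\mu=\rho$ up to $T_\varepsilon$ and $\delta=\mathcal O(\varepsilon^{1/2})$,

$$
\|w^\varepsilon-(\chi-v)(S^\varepsilon)\|\to0,\qquad\|w^\varepsilon\|^2\to\mathsf E\int_0^T\langle p_t,|\chi_t-v_t|^2\rangle dt .
$$

Lemma 7 and stability give $S^\varepsilon\to S^\chi$. By (20) and (21), $\Delta_\varepsilon$ tends to (11). The conditional laws of $S_t^\varepsilon$ tend to $p_t$, so $S^\chi$ is exact.

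For any other family converging to $S^\chi$ with $\liminf\Delta_\varepsilon<\infty$, part 2 applies with $w_t=(\chi_t-v_t)(S_t^\chi)$. By exactness, $\frac12\|w\|^2$ equals (11). ∎

### G. Proof of Theorem 3

Put $\Omega(f,g)=\Pi_p(\nabla^2f\,\nabla g)$. This form is antisymmetric, because $\nabla^2f\nabla g+\nabla^2g\nabla f=\nabla(\nabla f\cdot\nabla g)$. Hence $v=0$ whenever $\Lambda_p$ is a multiple of the identity. This covers the Wasserstein loss and the first alternative in part 1.

*Part 1.* Suppose $v(p,h)=0$ for all $h$. Take $h$ with one nonzero component. Then $\phi$ ranges over all of $\mathcal V$. Replacing $\phi$ by $e^{-s\Lambda}\phi$ gives

$$\int_s^\infty\Omega(\Psi,\Lambda\Psi)\,d\tau=0\quad\text{for all }s\ge0.$$

Differentiation at $s=0$ shows that $\nabla^2\phi\,\nabla\Lambda\phi$ is a gradient. Its Jacobian is then symmetric, which means that $\nabla^2\phi$ and $\nabla^2\Lambda\phi$ commute. By polarization,

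$$
[\nabla^2f,\nabla^2\Lambda g]+[\nabla^2g,\nabla^2\Lambda f]=0\quad\text{for all }f,g\in\mathcal V. \tag{25}
$$

Fix $x$, and let $M^\circ$ denote the traceless part of a matrix $M$. If $(\nabla^2f)^\circ(x)=0$, then (25) shows that $\nabla^2\Lambda f(x)$ commutes with all symmetric matrices. So its traceless part vanishes too. There is therefore a linear map $L_x$ on traceless symmetric matrices such that

$$
(\nabla^2\Lambda f)^\circ(x)=L_x\big((\nabla^2f)^\circ(x)\big),\qquad[M,L_xM]=0 .
$$

Matrices with simple spectrum span the traceless matrices that are diagonal in a given orthonormal basis. Hence $L_x$ preserves each such space of diagonal matrices.

For a unit vector $e$, the matrix $L_x(ee^\top)^\circ$ is thus diagonal in every orthonormal basis containing $e$. It must be a multiple of $(ee^\top)^\circ$. The multiplier is an eigenvalue of $L_x$ and is continuous in $e$. The sphere is connected for $d\ge2$, so the multiplier does not depend on $e$. Since the matrices $(ee^\top)^\circ$ span,

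$$
(\nabla^2\Lambda f)^\circ=c(x)\,(\nabla^2f)^\circ
$$

for a continuous function $c$.

Integrate over $\mathbb T$ with $f=\cos(k\cdot x)$ and $f=\sin(k\cdot x)$. The left side has integral zero, and $(kk^\top)^\circ\ne0$ for $k\neq0$. So all nonconstant Fourier coefficients of $c$ vanish. Then $\Lambda f-cf$ has zero traceless Hessian, and is constant for the same reason. Thus $H_p=c^2A_p^{-1}$.

If $H_p$ is not of this form, $h\mapsto v(p,h)$ is a continuous quadratic map that is not identically zero. Its zero set is closed and has empty interior.

*Part 2.* For the losses (a) and (b), one of $\Lambda_p^{\pm2}$ is compact, so $\Lambda_p$ is not a multiple of the identity.

Now let $D$ be a regular scoring loss, and suppose that $H_p=c(p)A_p^{-1}$ for every $p$. For small $y\in\mathbb R^3$, put

$$
p_y=1+\sum_{i=1}^3y_i\cos(ix_1),\qquad g_{ij}(y)=\big\langle\cos(ix_1),A_{p_y}^{-1}\cos(jx_1)\big\rangle .
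$$

The matrix $g$ is smooth in $y$. By (R1), $c(y)=c(p_y)$ is positive and Lipschitz.

Let $V(y)=D(p_y,1)$. Because $D$ is a scoring loss, $V(y')-D(p_{y'},p_y)$ is affine in $y'$. By (R1) and (R3),

$$
D(p_{y+z},p_y)=\tfrac12c(y)\,z^\top g(y)z+O(|z|^3),
$$

uniformly for small $y$. Thus $V$ is continuous, and

$$V(y+z)+V(y-z)-2V(y)=c(y)\,z^\top g(y)z+O(|z|^3).$$

The distributional Hessian of $V$ is therefore $cg$. In particular, $\partial_2(cg_{13})=\partial_1(cg_{23})$ almost everywhere.

The gradient of $c$ is bounded, and $g_{13}(0)=g_{23}(0)=0$. Letting $y\to0$ gives $\partial_2g_{13}(0)=\partial_1g_{23}(0)$. However,

$$
\partial_kg_{ij}(0)=-\frac1{ij}\int_{\mathbb T}\cos(kx_1)\sin(ix_1)\sin(jx_1)\,dx,
$$

so $\partial_2g_{13}(0)=-1/12$ and $\partial_1g_{23}(0)=-1/24$. This is a contradiction.

*Part 3.* The process $v_t$ is continuous and $v_0\ne0$. So (11) is positive for $\chi=0$, while it vanishes for $\chi=v$. By part 3 of Theorem 2, the two processes differ. ∎
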